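# Relevance and the Choice of Core Logic in Structured Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which core logics make structured argumentation both consistent and robust under irrelevant information. We consider non-prioritized systems in which attacks are directed at single premises or rules and no argument is filtered out. The logics classified are the propositional logics with adjunction whose conjunction, disjunction and negation obey the lattice, double negation and De Morgan laws. For attacks by negation we prove a gap theorem. If Consistency and Non-Interference hold under some semantics that selects a non-empty set of complete extensions, then either negation is classical, or the $\{\wedge,\vee,\neg\}$-fragment of the logic lies within a specific non-distributive logic $\mathsf{AD}$. This excludes the standard relevance logics. If any logical contrariness function is allowed, $\mathsf{AD}$ is the strongest logic in these three connectives for which grounded reasoning from defeasible premises has both properties. For attacks by negation and logics with a theorem, classical negation is also necessary for stable extensions always to exist and for preferred semantics to be cumulative. Finally, the relevance logic $\mathsf R$ yields Consistency, Non-Interference and grounded Cumulativity once either distribution or adjunction is removed, provided the strict facts are consistent and, in the first case, free of extensional disjunction.

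## 1 Introduction

In this paper we study how the robustness of a structured argumentation system depends on the logic from which its arguments are built. Borg and Straßer [5] identify two sufficient conditions for robustness. Pre-Relevance gives Non-Interference, so that information in an unrelated vocabulary has no effect. Cut gives Cumulativity for grounded semantics when attacks are directed at single premises, so that adding a conclusion as a fact has no effect. The semi-relevance logic $\mathsf{RM}$ meets both conditions. They leave the rationality postulates of [7] for future work, among them the requirement that the accepted conclusions be consistent.

Replacing classical logic by a paraconsistent one is an obvious way to keep contradictions local, but it has proved difficult. Grooters and Prakken [17, 18] found that the postulates fail when $\mathsf{LP}$ or da Costa's $C_\omega$ is embedded in ASPIC$^+$, and they gave up the chaining of strict rules. Other solutions remove inconsistent arguments [26], or change the attacks or the semantics [9, 19]. General results on logic-based argumentation typically fix classical logic and vary the attacks [24], or assume contraposition [3]. Here we keep the argumentation machinery unchanged and vary the logic.

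We work with *De Morgan logics*: logics with adjunction in which $\wedge,\vee,\neg$ obey the lattice, double negation and De Morgan laws. Distribution is not assumed, and further connectives are allowed. Throughout, there are no priorities, attacks are directed at single premises or rules, and all arguments are admitted. We obtain four results.

1. With attacks by negation, Consistency and Non-Interference force the logic either to have classical negation or to lie below a non-distributive logic $\mathsf{AD}$. This holds for every semantics that selects a non-empty set of complete extensions (Theorem 1).
2. The bound $\mathsf{AD}$ is exact for grounded reasoning from defeasible premises, if the contrariness function may be chosen subject to three basic conditions (Theorem 2).
3. With attacks by negation, and for logics that have a theorem, each of the following is equivalent to negation being classical: existence of stable extensions, Cumulativity of skeptical preferred entailment, and Monotonicity of credulous preferred entailment (Theorem 3).
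4. Two relevance logics give Consistency, Non-Interference and grounded Cumulativity, also with defeasible rules and undercuts. They are $\mathsf R$ without adjunction, for consistent facts, and $\mathsf R$ without distribution, for consistent facts free of $\vee$. For bases without facts, a third logic does so with polynomial-time grounded entailment (Theorem 4).

Section 2 fixes the setting and Section 3 states the classification. Section 4 presents the logics that work. The proofs are in Section 5, and Section 6 concludes.

## 2 General Setting

Let $\mathcal L$ be a propositional language with infinitely many atoms whose connectives include $\wedge,\vee,\neg$. The formulas built with these three alone form $\mathcal L_0$. We write $X\mid Y$ if $X$ and $Y$ share no atom.

**Definition 1 (Core Logics).** A *core logic* is a relation ${\vdash}\subseteq\wp_{\sf fin}(\mathcal L)\times\mathcal L$ that is reflexive, monotonic, transitive and closed under substitution. An infinite set entails what its finite subsets entail. A set is *inconsistent* if it entails both $\phi$ and $\neg\phi$ for some $\phi$. The logic is *Pre-Relevant* [5] if $\Gamma_1\cup\Gamma_2\vdash\phi$ and $\Gamma_1\cup\{\phi\}\mid\Gamma_2$ imply $\Gamma_1\vdash\phi$.

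An *involutive lattice* is a lattice with an order-reversing involution $\neg$. We write $\alpha\sqsubseteq\beta$ if $\alpha\le\beta$ holds in all involutive lattices, where subformulas headed by other connectives are treated as atoms. Each formula of $\mathcal L_0$ is $\sqsubseteq$-equivalent to its negation normal form (NNF). In an NNF we treat literals as having no proper subformulas.

**Definition 2 (De Morgan Logics).** A core logic is a *De Morgan logic* if $p,q\vdash p\wedge q$, if $\alpha\sqsubseteq\beta$ implies $\alpha\vdash\beta$, and if $p\nvdash\neg p$. It is *Boolean* if, in addition, $\Gamma\vdash\neg\alpha$ whenever $\Gamma\cup\{\alpha\}$ is inconsistent.

In a Boolean logic the maximal consistent sets respect the classical truth tables, so $\wedge,\vee,\neg$ behave classically.

**Example 1.** Classical logic is Boolean. The following De Morgan logics are not:

- $\mathsf E$, $\mathsf R$ and $\mathsf{RM}$, with modus ponens and adjunction;
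- first-degree entailment, $\mathsf{LP}$ and strong Kleene logic;
- Nelson's logics with strong negation, and the Łukasiewicz logics with their lattice connectives;
- orthologic.

**Definition 3 (Bases and Arguments).** A *base* $\mathcal S$ is a set of *facts* $\to\phi$ and defeasible *rules* $\alpha_1,\dots,\alpha_k\Rightarrow\beta$. A rule may carry an atom as its name, which then counts among its atoms. An unnamed rule $\Rightarrow\gamma$ is a *premise* and is written $\gamma$. A base is *plain* if it consists of premises.

For $X\subseteq\mathcal S$, let $\mathsf{Cn}(X)$ be the least set of formulas that contains the facts of $X$ and is closed under $\vdash$ and under the rules of $X$. The set $\mathit{Arg}(X)$ consists of the *arguments* $(Y,\phi)$ with $Y\subseteq X$ finite and $\phi\in\mathsf{Cn}(Y)$.

**Definition 4 (Attacks).** Let $\overline{\,\cdot\,}:\mathcal L\to\wp(\mathcal L)$ be a contrariness function. The *contraries* of a rule with head $\beta$ are the members of $\overline\beta$ and, if the rule has the name $n$, the formula $\neg n$. Facts have no contraries. An argument *attacks* $(Y,\psi)$ if its conclusion is a contrary of a member of $Y$. Likewise, $X\subseteq\mathcal S$ *attacks* $s\in\mathcal S$ if $\mathsf{Cn}(X)$ contains a contrary of $s$.

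For a set of formulas $\Gamma$, write $\Gamma\rhd\gamma$ if $\Gamma$ entails a member of $\overline\gamma$. If $\Gamma\rhd\gamma$ and $\Delta$ entails every member of $\Gamma$, then $\Delta\rhd\gamma$.

**Definition 5 (Logical Contrariness).** A contrariness function is *logical* if

1. $\Gamma\rhd\gamma$ implies $\sigma\Gamma\rhd\sigma\gamma$ for every substitution $\sigma$;
2. $\Gamma\rhd\gamma$ and $\delta\sqsubseteq\gamma$ imply $\Gamma\rhd\delta$;
3. $\{p\}\rhd p$ does not hold.

*Attack by negation* is given by $\overline\gamma=\{\neg\gamma\}$. It is logical for every De Morgan logic.

**Remark 1.** Plain bases give logic-based argumentation and assumption-based argumentation over a core logic. The three direct attack forms listed in [5] induce the same relation $\rhd$ as attack by negation. Any *pointed* attack function of [5], that is, one with $\widehat{\Gamma\cup\Delta}=\widehat\Gamma\cup\widehat\Delta$, can be absorbed into $\overline{\,\cdot\,}$. General bases give ASPIC with restricted rebut and undercut, whose strict rules come from $\vdash$. Our supports may contain unused members, but the proof of Fact 1 below applies equally if they may not.

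**Definition 6 (Semantics and Consequence).** Complete, grounded, preferred and stable extensions of the attack diagram on $\mathit{Arg}(\mathcal S)$ are defined as in [13]. A *semantics* is any assignment of a non-empty set of complete extensions to each base. It induces three consequence relations $\mathrel{|\!\sim}$. The formula $\phi$ follows

- *skeptically* if one argument for $\phi$ lies in all selected extensions;
- *weakly skeptically* if each selected extension contains an argument for $\phi$;
- *credulously* if some selected extension does.

Grounded, complete, preferred and ideal semantics are instances. Stable extensions need not exist and are treated in Theorem 3.

As in [4], we can work with subsets of the base. Let $g(X)$ be the set of members of $\mathcal S$ that $X$ does not attack. Call $E\subseteq\mathcal S$ *conflict-free* if $E\subseteq g(E)$, *complete* if moreover $E=g(g(E))$, and *stable* if $E=g(E)$. Thus a complete set attacks some member of every set that attacks it. The *grounded* set is the least fixed point of $g\circ g$. The *preferred* sets are the maximal complete ones, and every stable set is preferred.

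**Fact 1.** *The map $E\mapsto\mathit{Arg}(E)$ is an order isomorphism from the complete sets onto the complete extensions. For plain bases it matches stable sets with stable extensions.*

*Proof.* Given a complete extension $\mathcal E$, let $E$ contain those $s$ for which $\mathcal E$ attacks every argument concluding a contrary of $s$. Then $\mathcal E$ defends an argument iff its support lies in $E$, so $\mathcal E=\mathit{Arg}(E)$.

For any $X$, the set $\mathit{Arg}(X)$ attacks all arguments for contraries of $s$ iff $s\in g(g(X))$. Hence $E=g(g(E))$. If $E$ attacked one of its members, $\mathcal E$ would attack one of its own arguments. So $E$ is complete.

The same equivalence shows that $\mathit{Arg}(E)$ is complete for each complete $E$, and that the two monotone maps are inverse. The last claim holds because each premise $\gamma$ supports the argument $(\{\gamma\},\gamma)$. ∎

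The conclusions of $\mathit{Arg}(E)$ are $\mathsf{Cn}(E)$, so they are always closed under $\vdash$. A conflict-free base is its own only complete set.

## 3 The Relevance Properties

We combine the two kinds of relevance studied in [5] with the consistency postulate of [7].

**Definition 7 (Postulates).**

- *Consistency*: the conclusions of each selected extension form a consistent set.
- *Non-Interference* [8]: if $\mathcal S_1\cup\{\phi\}\mid\mathcal S_2$, then $\mathcal S_1\mathrel{|\!\sim}\phi$ iff $\mathcal S_1\cup\mathcal S_2\mathrel{|\!\sim}\phi$.
- *Cumulativity*: if $\mathcal S\mathrel{|\!\sim}\phi$, then $\mathcal S$ and $\mathcal S\cup\{\to\phi\}$ have the same consequences.
- *Monotonicity*: adding premises removes no consequence.

A core logic with a contrariness function is *adequate* for a class of bases if the following hold on that class: Consistency and Non-Interference for grounded, complete and preferred semantics with all three consequence relations, and Cumulativity for grounded semantics.

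### 3.1 Syntactic Relevance

Let $K=\{-1,0,1\}$, with $\min$, $\max$ and change of sign as $\wedge,\vee,\neg$. Designating $0$ and $1$ gives Priest's logic $\mathsf{LP}$ [22].

**Definition 8 (Coherence).** A finite $\Gamma\subseteq\mathcal L_0$ is *coherent* if $\Gamma\nvdash_{\sf LP}\neg\gamma$ for all $\gamma\in\Gamma$. That is, each member has value $1$ in some $\mathsf{LP}$-model of $\Gamma$.

**Example 2.** The set
$$\Theta=\{\,p,\ q\vee r,\ \neg(p\wedge q),\ \neg(p\wedge r)\,\}$$
is coherent, as witnessed by the values $(1,0,0)$, $(0,1,-1)$ and $(0,-1,1)$ for $(p,q,r)$. The $\mathcal L_0$-fragment of $\mathsf{RM}$ is contained in $\mathsf{LP}$. So over $\mathsf{RM}$, with attack by negation, $\Theta$ has no attacks and is accepted entirely. By distribution it entails $(p\wedge q)\vee(p\wedge r)$, and it also entails the negation of this formula.

The logic derives a contradiction here but refutes no premise. To measure how much can be derived without this happening, we use Day's doubling construction [11].

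**Definition 9 (The Logic $\mathsf{AD}$).** In the product $K^{\mathbb N}$, replace the zero vector $\mathbf 0$ by two elements $0^-<0^+$, each comparable to the other elements exactly as $\mathbf 0$ was. Put $\neg0^\pm=0^\mp$. Call the result $A$ and designate the elements $\ge0^+$. For $\Gamma\cup\{\phi\}\subseteq\mathcal L_0$, let $\Gamma\vdash_{\sf AD}\phi$ iff $\Gamma\vdash_{\sf LP}\phi$ and every $A$-model of $\Gamma$ designates $\phi$.

A logic is *below* $\mathsf{AD}$ if its restriction to $\mathcal L_0$ is contained in $\vdash_{\sf AD}$.

The structure $A$ is an involutive lattice. Meets and joins are computed in $K^{\mathbb N}$ unless the result there is $\mathbf 0$. In that case a meet is $0^-$ iff one of its arguments is $0^-$, and a join is $0^+$ iff one of its arguments is $0^+$. The map $\pi:A\to K^{\mathbb N}$ that identifies $0^-$ with $0^+$ is a homomorphism. It follows that $\mathsf{AD}$ is a De Morgan logic and that $p\vee\neg p$ is one of its theorems.

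**Remark 2.** The name refers to almost distributive lattices, whose subdirectly irreducible members arise from distributive lattices by doubling one element [20]. Every inequality valid in all such doublings is valid in $\mathsf{AD}$.

In Section 5.1 we prove the following.

**Theorem 1 (Gap).** *Consider a De Morgan logic with attack by negation. Suppose that, for some semantics and one of its three consequence relations, Consistency and Non-Interference hold on finite plain bases. Then the logic is Boolean or below $\mathsf{AD}$.*

Both cases occur. Classical logic with preferred semantics is a known instance of the first [3], and Theorem 4 gives instances of the second.

The next theorem allows other attack forms. By *$\mathsf{LP}$-contrariness* we mean $\overline\gamma=\{\psi\mid\psi\vdash_{\sf LP}\neg\gamma\}$.

**Theorem 2 (The Strongest Logic).**

1. *A De Morgan logic is below $\mathsf{AD}$ if, for some logical contrariness function, Consistency and Non-Interference hold*
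   - *(a) for grounded semantics on finite plain bases, or*
   - *(b) for some semantics and consequence relation on finite bases without facts.*
2. *$\mathsf{LP}$-contrariness is logical for $\mathsf{AD}$ and makes it adequate for all plain bases.*
3. *Consider a Pre-Relevant De Morgan logic in $\mathcal L_0$ that has a theorem. Some logical contrariness function makes it adequate for all bases without facts iff it is below $\mathsf{AD}$.*

**Corollary 1.** *A De Morgan logic is not below $\mathsf{AD}$ if it has the rule $p\wedge(q\vee r)\vdash(p\wedge q)\vee(p\wedge r)$, if it is determined by a finite matrix, or if $p,\neg p\vdash q$.*

So every non-Boolean logic of Example 1 violates Consistency or Non-Interference with attack by negation, whichever semantics is used. Under grounded semantics, or with defeasible rules, no logical contrariness function repairs this.

Strict disjunctive information rules out the remaining De Morgan logics as well.

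**Corollary 2.** *Under either hypothesis of Theorem 2(1), Consistency fails for the base $\{\to p\vee q,\ \neg p,\ \neg q\}$.*

### 3.2 Semantic Relevance

Grounded semantics is cumulative for every core logic (Fact 2 below). For preferred and stable semantics, Borg and Straßer obtain Cumulativity and credulous Monotonicity from contraposition, in a setting restricted to consistent supports [5, Theorems 3 and 4]. In our unrestricted setting these properties characterize classical negation.

**Theorem 3.** *For a De Morgan logic that has a theorem, with attack by negation, the following are equivalent.*

1. *The logic is Boolean.*
2. *For every plain base, the preferred, the stable and the maximal consistent subsets coincide.*
3. *Every finite plain base has a stable extension.*
4. *Skeptical preferred entailment is cumulative on finite plain bases.*
5. *Weakly skeptical preferred entailment is cumulative on finite plain bases.*
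6. *Credulous preferred entailment is monotonic on finite plain bases.*

That Item 1 implies the others is essentially known [3, 5, 24]. Our contribution is the converse implications.

## 4 Systems of Structured Argumentation

By Corollary 1, a relevance logic has to lose something before it can serve as a core logic. We now describe logics for which the loss suffices.

**Example 3 ($\mathsf R$ without Distribution).** The logic $\mathsf{LR}$ [23] has the connectives $\wedge,\vee,\neg$, fusion $\circ$ and its De Morgan dual $+$. Implication $\alpha\to\beta$ is $\neg\alpha+\beta$. Sequents are finite multisets of formulas, always taken in NNF. The axioms are the sequents $p,\neg p$, and the rules are

$$\frac{\Delta,\alpha\quad\Delta,\beta}{\Delta,\alpha\wedge\beta}\qquad
\frac{\Delta,\alpha_i}{\Delta,\alpha_1\vee\alpha_2}\qquad
\frac{\Delta,\alpha\quad\Delta',\beta}{\Delta,\Delta',\alpha\circ\beta}\qquad
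\frac{\Delta,\alpha,\beta}{\Delta,\alpha+\beta}\qquad
\frac{\Delta,\alpha,\alpha}{\Delta,\alpha}.$$

A formula is a theorem if it is provable as a sequent. Let $\Gamma\vdash_{\sf LR}\phi$ iff $\phi$ is obtained from $\Gamma$ and the theorems by modus ponens and adjunction. This is a De Morgan logic.

Call a formula *$\vee$-free* if its NNF does not contain $\vee$. Conjunctions of literals are $\vee$-free. So are the implications $\ell_1\to(\dots\to(\ell_k\to\ell))$ between literals, which express domain-specific strict rules.

**Example 4 ($\mathsf R$ without Adjunction).** Let $\Gamma\vdash_{\sf R^{mp}}\phi$ iff $\phi$ is obtained by modus ponens alone from $\Gamma$ and the theorems of $\mathsf R$, in the language without constants [2]. This core logic keeps distribution. It is not a De Morgan logic, since adjunction fails. In [17], $\mathsf R$ is set aside because relevant deducibility is not monotonic. Here unused premises are allowed.

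**Example 5 (The Least De Morgan Logic).** In $\mathcal L_0$, let $\Gamma\vdash_{\sf PQL}\phi$ iff $\Gamma\ne\emptyset$ and $\bigwedge\Gamma\sqsubseteq\phi$. This is paraconsistent quantum logic [10], without constants.

**Theorem 4.** *With attack by negation:*

1. *$\mathsf{LR}$ is adequate for all bases whose facts are $\vee$-free and jointly consistent.*
2. *$\mathsf{R^{mp}}$ is adequate for all bases whose facts are jointly consistent.*
3. *$\mathsf{PQL}$ is adequate for all bases without facts, and its grounded consequence relation on finite bases is decidable in polynomial time.*

**Remark 3.** By Corollary 2, the restriction to $\vee$-free facts cannot be dropped from Item 1. Consistency is always relative to the core logic. Over $\mathsf{LR}$, for instance, the set $\Theta$ of Example 2 is accepted and is consistent, although it is classically unsatisfiable. Lemma 3 will show that its acceptance is unavoidable unless contradictions attack everything.

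## 5 Meta-Theory

We first show that attacks are either explosive or bounded by $\mathsf{LP}$, which leads to Theorems 1 and 2. We then prove Theorem 3, and finally treat the three logics of Theorem 4.

### 5.1 Syntactic Relevance

Until Lemma 6, $\vdash$ is a De Morgan logic. We fix distinct atoms $x$ and $y$.

**Lemma 1.** *Let $v$ be a valuation in $K$. Let $\sigma$ send an atom to $y$, $x$ or $\neg y$ according as its value is $1$, $0$ or $-1$. For $\chi\in\mathcal L_0$:*

1. *if $v(\chi)=1$, then $y\sqsubseteq\sigma\chi$;*
2. *if $v(\chi)\ge0$, then $x\wedge\neg x\wedge y\sqsubseteq\sigma\chi$;*
3. *if $v(\chi)=-1$, then $\sigma\chi\sqsubseteq\neg y$.*

*Proof.* Items 1 and 2 hold for literals and follow for NNFs by induction. Item 3 is Item 1 applied to $\neg\chi$. ∎

Substitutions of this kind are familiar from the study of extensions of first-degree entailment [1]. Taking $v$ two-valued shows that $\vdash$ is classically sound on $\mathcal L_0$, since otherwise $y\vdash\neg y$. In particular, classically satisfiable subsets of $\mathcal L_0$ are conflict-free under attack by negation.

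**Lemma 2.**

1. *Every coherent set has an $A$-model and is therefore $\mathsf{AD}$-consistent.*
2. *If a finite $\Delta\subseteq\mathcal L_0$ has an $A$-model, there is a coherent $\Gamma$ with $\Gamma\vdash\delta$ for all $\delta\in\Delta$.*

*Proof.* *Ad 1.* Let $\Gamma=\{\gamma_0,\dots,\gamma_{m-1}\}$. For $i<m$ choose an $\mathsf{LP}$-model $v_i$ of $\Gamma$ with $v_i(\gamma_i)=1$. For $i\ge m$ let $v_i$ be constantly $0$. Choose a valuation $v$ in $A$ with $\pi v(p)=(v_i(p))_i$ for all atoms $p$. Then $\pi v(\gamma)>\mathbf 0$ for all $\gamma\in\Gamma$, so $v$ is a model. No element of $A$ is designated together with its negation, which gives consistency.

*Ad 2.* Let $v$ be an $A$-model of $\Delta$, whose members we may take in NNF. Among their subformulas, let $\Gamma$ collect

- (i) the formulas $\chi$ with $\pi v(\chi)>\mathbf 0$, and
- (ii) the literals with value $0^+$.

We show by induction that $\Gamma$ entails each designated subformula $\chi$. If $\chi\notin\Gamma$, then $\chi$ is compound and has value $0^+$. If it is a conjunction, both conjuncts are designated. If it is a disjunction, one disjunct has value $0^+$. In both cases $\Gamma\vdash\chi$ by the inductive hypothesis.

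It remains to check coherence. Each coordinate $v_i$ of $\pi v$ is an $\mathsf{LP}$-model of $\Gamma$, and each formula of kind (i) has value $1$ under some $v_i$.

For kind (ii), put $w(p)=\pm1$ if $v(p)=0^\pm$, and $w(p)=0$ otherwise. All literals of kind (ii) have value $1$ under $w$. A literal with value $1$ under some $v_i$ has value $0$ under $w$. By induction, every NNF with value $1$ under $v_i$ has value $\ge0$ under $w$. So $w$ designates the formulas of kind (i) as well, and $\Gamma$ is coherent. ∎

Call the attacks *explosive* if $\{x,\neg x\}\rhd y$. With logical contrariness, every inconsistent set then attacks every premise.

**Lemma 3.** *Suppose that contrariness is logical, that the attacks are not explosive, and that some semantics satisfies Consistency on finite plain bases. Then:*

1. *$\Gamma\rhd\gamma$ implies $\Gamma\vdash_{\sf LP}\neg\gamma$, for finite $\Gamma\cup\{\gamma\}\subseteq\mathcal L_0$;*
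2. *the logic is below $\mathsf{AD}$.*

*Proof.* By Consistency, every finite conflict-free plain base is consistent.

Let $Z=\{x,\neg x,y\}$. We claim that $Z\rhd y$ fails. Otherwise substituting $x\vee y$ for $y$ gives $\{x,\neg x\}\rhd x\vee y$. Since $y\sqsubseteq x\vee y$, the attacks would be explosive.

*Ad 1.* Suppose $\Gamma\rhd\gamma$, and let $v$ be an $\mathsf{LP}$-model of $\Gamma$ with $v(\gamma)=1$. With $\sigma$ from Lemma 1, we have $\sigma\Gamma\rhd\sigma\gamma$. Moreover, $Z$ entails all of $\sigma\Gamma$, and $y\sqsubseteq\sigma\gamma$. Hence $Z\rhd y$, a contradiction.

*Ad 2.* The set $\{y,\neg y\}$ is inconsistent, so it attacks one of its members. If it attacks $\neg y$, substitute $\neg y$ for $y$ and use double negation. In either case $\{y,\neg y\}\rhd y$. Consequently $Z\nvdash\neg y$.

Now let $\Gamma\vdash\phi$ in $\mathcal L_0$. An $\mathsf{LP}$-countermodel would give $Z\vdash\neg y$ by Lemma 1. So $\Gamma\vdash_{\sf LP}\phi$.

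Assume that $v$ is an $A$-model of $\Gamma$ that does not designate $\phi$. The coordinates of $\pi v$ are $\mathsf{LP}$-models of $\Gamma$, so $\pi v(\phi)\ge\mathbf 0$. The only undesignated value with this property is $0^-$. Thus $v$ is a model of $\Gamma\cup\{\neg\phi\}$.

By Lemma 2(2), some coherent set entails $\neg\phi$ and all of $\Gamma$. It is therefore inconsistent. But it is conflict-free by Item 1, a contradiction. ∎

For the explosive case we use the following form of disjunctive syllogism:
$$p,\ \neg(p\wedge q)\ \vdash\ \neg q.\tag{DS}$$

**Lemma 4.** *If (DS) holds, every inconsistent set entails every formula. If in addition $\vdash\neg\gamma$ whenever $\{\gamma\}$ is inconsistent, the logic is Boolean.*

*Proof.* Since $\neg p\sqsubseteq\neg(p\wedge q)$, we have $p,\neg p\vdash\neg q$, which gives the first claim. For the second, let $\Gamma\cup\{\alpha\}$ be inconsistent with $\Gamma$ finite. The case $\Gamma=\emptyset$ is the hypothesis. Otherwise $\vdash\neg(\bigwedge\Gamma\wedge\alpha)$, and (DS) gives $\Gamma\vdash\neg\alpha$. ∎

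With indices modulo $3$, put
$$\gamma_i=a_i\wedge\neg(c\wedge a_{i+1}),\qquad \mathcal C=\{c,\gamma_0,\gamma_1,\gamma_2\},\qquad T_i=\{c,\gamma_i,\gamma_{i+1}\}.$$
Since $c,\gamma_{i+1}\vdash\neg\gamma_i$, each $T_i$ is inconsistent and attacks one of its members by negation.

**Lemma 5.** *Consider attack by negation, and let $z$ be a fresh atom. If a conflict-free $E\subseteq\mathcal C\cup\{z\}$ attacks a member of each $T_i$, then (DS) holds.*

*Proof.* Suppose first that $c\notin E$. The set $\{z,\gamma_0,\gamma_1,\gamma_2\}$ is classically satisfiable, so $E$ attacks no $\gamma_i$. Hence $z,\gamma_0,\gamma_1,\gamma_2\vdash\neg c$. Substituting $p$ for $z,a_0,a_1,a_2$ and $q$ for $c$ gives (DS).

Suppose now that $c\in E$. Then $E$ contains at most one $\gamma_i$, and by symmetry we may assume $E\subseteq\{z,c,\gamma_0\}$. This set is classically satisfiable, so the member of $T_0$ attacked by $E$ is $\gamma_1$. In $z,c,\gamma_0\vdash\neg\gamma_1$, substitute $p$ for $z,c,a_0$, $q$ for $a_1$, and $\neg q$ for $a_2$. The premises now follow from those of (DS). The conclusion is equivalent to $\neg q\vee(p\wedge\neg q)$, and hence to $\neg q$. ∎

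*Proof of Theorem 1.* By Lemma 3 we may assume that the attacks are explosive. We show that the logic is Boolean.

Let $\mathcal T$ be a finite plain base and $z$ a fresh atom. The base $\{z\}$ is conflict-free, so $\{z\}\mathrel{|\!\sim}z$. By Non-Interference, $\mathcal T\cup\{z\}\mathrel{|\!\sim}z$. Since $\nvdash z$, the base $\mathcal T\cup\{z\}$ has a non-empty complete set $E$. Every inconsistent subset of $\mathcal T$ attacks the members of $E$. So $E$ attacks a member of every such subset.

Taking $\mathcal T=\mathcal C$, we obtain (DS) from Lemma 5.

Next take an inconsistent $\mathcal T=\{\gamma\}$. Then $E=\{z\}$ and $z\vdash\neg\gamma$, so $\{z\}\mathrel{|\!\sim}\neg\gamma$. By Non-Interference, $\emptyset\mathrel{|\!\sim}\neg\gamma$, that is, $\vdash\neg\gamma$. Lemma 4 applies. ∎

The positive results rest on two lemmas, which hold for any core logic in a language without constants. The first is a version, for subsets of the base, of the splitting argument behind [5, Theorem 1].

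**Lemma 6.** *Let $\mathcal S_1\cup\{\phi\}\mid\mathcal S_2$. Suppose that for all $X_1\subseteq\mathcal S_1$ and $X_2\subseteq\mathcal S_2$:*

- *(i) if $X_1\cup X_2$ attacks $s\in\mathcal S_i$, then $X_i$ attacks $s$;*
- *(ii) if $X_2$ is conflict-free and $\phi\in\mathsf{Cn}(X_1\cup X_2)$, then $\phi\in\mathsf{Cn}(X_1)$.*

*Then $\mathcal S_1\mathrel{|\!\sim}\phi$ iff $\mathcal S_1\cup\mathcal S_2\mathrel{|\!\sim}\phi$, for grounded, complete and preferred semantics and all three consequence relations.*

*Proof.* The two bases are disjoint. By (i), $g(X_1\cup X_2)=g_1(X_1)\cup g_2(X_2)$, where $g_i$ belongs to $\mathcal S_i$. So the complete sets of $\mathcal S_1\cup\mathcal S_2$ are exactly the unions $E_1\cup E_2$ of complete sets of the two parts. The same then holds for least and for maximal complete sets.

All these families are non-empty. Hence the intersection of the selected sets is the union of the two intersections, each of which is conflict-free. The claim follows from (ii) and Fact 1. ∎

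The hypothesis in Item 2 of the next lemma is a form of the self-contradiction axiom of Dung and Thang [14].

**Lemma 7.**

1. *Let $\vdash$ be Pre-Relevant. Suppose that $\Gamma_1\cup\Gamma_2\rhd\gamma$ and $\Gamma_1\cup\{\gamma\}\mid\Gamma_2$ imply $\Gamma_1\rhd\gamma$. Then (i) and (ii) of Lemma 6 hold for all bases.*
2. *Let $P$ be the set of formulas that are facts of $\mathcal S$. Suppose that whenever $P\cup\Gamma$ is inconsistent, $P\cup\Gamma\rhd\gamma$ for some $\gamma\in\Gamma$. Then $\mathsf{Cn}(E)$ is consistent for every complete $E\subseteq\mathcal S$.*

*Proof.* Let $H(X)$ consist of the facts of $X$ and the heads of those rules in $X$ whose bodies lie in $\mathsf{Cn}(X)$. Then $\mathsf{Cn}(X)$ is the $\vdash$-closure of $H(X)$.

*Ad 1.* Let $X_1\mid X_2$. If $H(X_1)\cup H(X_2)$ entails a body formula of a rule in $X_i$, then so does $H(X_i)$, by Pre-Relevance. The $\vdash$-closure of $H(X_1)\cup H(X_2)$ is therefore closed under all rules of $X_1\cup X_2$, and it equals $\mathsf{Cn}(X_1\cup X_2)$. Pre-Relevance now gives (ii), and (i) for attacks on names. The hypothesis on $\rhd$ gives (i) for attacks on heads.

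*Ad 2.* A complete set $E$ contains all facts. So $H(E)=P\cup\Gamma$, where $\Gamma$ consists of heads of rules in $E$. If this set were inconsistent, $E$ would attack one of its own rules. ∎

*Proof of Theorem 2.* *Ad 1.* By Lemma 3 it suffices to show that the attacks are not explosive. Assume they are. In each case we give a base in which $y$ is lost, although $\{y\}\mathrel{|\!\sim}y$ and the added material does not contain $y$.

(a) Let $\mathcal S=\{x,\neg x,y\}$. It attacks all its members. The empty set attacks none of them, since otherwise Definition 5 would give $\{p\}\rhd p$. So $g(g(\emptyset))=\emptyset$, and the grounded set is empty. As $\nvdash y$, Non-Interference fails.

(b) We use self-undercutting rules, as in Caminada's contamination example [6]. Let $r_1$ be the rule $\Rightarrow x\wedge\neg n_1$ with name $n_1$, and let $r_2$ be the rule $\Rightarrow\neg x\wedge\neg n_2$ with name $n_2$. Put $\mathcal S=\{r_1,r_2,y\}$.

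Each $r_i$ attacks itself and so lies in no complete set. The set $\{r_1,r_2\}$ attacks $y$. The set $\{y\}$ attacks neither rule: it does not entail $\neg n_i$, and each head becomes $\sqsubseteq$-equivalent to $y$ under a substitution that fixes $y$. So the only complete set is empty, and Non-Interference fails for every semantics and consequence relation.

*Ad 2 and 3.* Necessity in Item 3 follows from Item 1. For the rest, consider a De Morgan logic in $\mathcal L_0$ that is below $\mathsf{AD}$ and has a theorem. With $\mathsf{LP}$-contrariness,
$$\Gamma\rhd\gamma\quad\text{iff}\quad\Gamma\vdash_{\sf LP}\neg\gamma .$$
From left to right this holds because the logic is contained in $\mathsf{LP}$. From right to left, take $\Gamma$ finite and use the contrary $\bigwedge\Gamma$, or a theorem if $\Gamma$ is empty. Hence the contrariness function is logical.

A finite inconsistent set is not coherent, by Lemma 2(1). So Lemma 7(2) gives Consistency for all bases without facts. Grounded Cumulativity is Fact 2 below.

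$\mathsf{LP}$ is Pre-Relevant, since the atoms of $\Gamma_2$ can be given the value $0$. Thus $\rhd$ meets the hypothesis of Lemma 7(1). If $\vdash$ is Pre-Relevant, Lemmas 6 and 7 give Non-Interference, which completes Item 3.

For Item 2, the same property of $\rhd$ gives (i) of Lemma 6 on plain bases. For (ii), let $X_2$ be conflict-free. Its finite subsets are coherent, so they have $A$-models, and they also have $\mathsf{LP}$-models. Since the vocabularies are disjoint, any countermodel to an inference from a finite part of $X_1$ to $\phi$ can be combined with such a model in the same matrix. This proves (ii). ∎

*Proof of Corollary 1.* Explosion is invalid in $\mathsf{LP}$. In the other two cases it suffices, by Lemma 2(1), to find a coherent set that entails a formula of $\mathcal L_0$ and its negation. For distribution, take $\Theta$ from Example 2.

For a matrix with $n$ elements we use a pigeonhole argument in the style of [12]. With $0\le i<j\le n$, let
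$$\alpha=\bigwedge_{i<j}(p_i\vee p_j),\qquad\beta=\bigvee_{i<j}(p_i\wedge p_j).$$
Any valuation $v$ gives two of these atoms, $p_i$ and $p_j$, the same value. If $\sigma$ replaces $p_j$ by $p_i$, then $v\sigma=v$ and $\sigma\alpha\sqsubseteq p_i\sqsubseteq\sigma\beta$. So $v$ designates $\beta$ if it designates $\alpha$. Hence $\alpha\vdash\beta$.

The set of all $p_i\vee p_j$ and $\neg(p_i\wedge p_j)$ therefore entails $\beta$ and $\neg\beta$. It is coherent, as witnessed by the valuations that give one atom the value $\pm1$ and all others the value $0$. ∎

*Proof of Corollary 2.* The attacks are not explosive, as shown in the proof of Theorem 2(1). So Lemma 3(1) applies. The values $(-1,0)$ and $(0,-1)$ for $(p,q)$ show that neither $\neg p$ nor $\neg q$ is attacked. The whole base is accepted, and it entails both $p\vee q$ and $\neg(p\vee q)$. ∎

### 5.2 Semantic Relevance

The following is an instance of [5, Theorem 2]. We include a proof in the present notation.

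**Fact 2.** *Grounded semantics is cumulative for every core logic and contrariness function.*

*Proof.* Let $G$ be the grounded set of $\mathcal S$ and let $\phi\in\mathsf{Cn}(G)$. Let $g'(X)$ be the set of members of $\mathcal S$ not attacked by $X\cup\{\to\phi\}$, and let $G'$ be the least fixed point of $g'\circ g'$. We have $g'(X)\subseteq g(X)$, with equality if $G\subseteq X$.

Since $G\subseteq g(G)$, the set $G$ is a fixed point of $g'\circ g'$, so $G'\subseteq G$. Then $G\subseteq g'(G)\subseteq g'(G')$, and hence $G'=g(g'(G'))\supseteq g(g(G'))$. Thus $G\subseteq G'$. Finally, $\mathsf{Cn}(G\cup\{\to\phi\})=\mathsf{Cn}(G)$. ∎

*Proof of Theorem 3.* *(1 ⇒ 2, 3, 6).* In a Boolean logic the empty set is consistent, and a set of premises is conflict-free iff it is consistent. A maximal consistent subset of $\mathcal S$ entails the negation of every other premise, so it is stable. Every complete set extends to such a subset. This gives Item 2, and Items 3 and 6 follow from it.

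*(1 ⇒ 4, 5).* Suppose that every maximal consistent subset entails $\phi$. Then a subset of $\mathcal S$ is consistent iff it is consistent with $\phi$. Repeating the previous argument in the presence of $\phi$, the preferred sets of $\mathcal S\cup\{\to\phi\}$ are the sets $M\cup\{\to\phi\}$ with $M$ maximal consistent. Adding $\phi$ changes no $\mathsf{Cn}(M)$. If $\phi$ follows skeptically, it does not change the closure of the intersection of these sets either.

*(3 ⇒ 1).* A stable subset of $\mathcal C$ includes no $T_i$, so it attacks a member of each. Lemma 5 gives (DS). An inconsistent premise $\gamma$ then attacks itself. So the stable subset of $\{\gamma\}$ is empty and attacks $\gamma$. Lemma 4 applies.

*(4, 5 or 6 ⇒ 1).* Suppose that the logic is not Boolean. By Lemma 4 there are two cases. In each we construct a base with a unique preferred set that acquires a rival once a conclusion is added, following the pattern of Makinson's example [21].

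*Case 1: (DS) fails.* Let $\mathcal S=\{c,\alpha,\beta,\delta\}$, where
$$\alpha=a\wedge\neg(b\wedge d),\qquad\beta=b\wedge\neg(c\wedge a),\qquad\delta=d\wedge\neg(c\wedge b).$$
Then $\{\beta,\delta\}$ attacks $\alpha$, $\{c,\alpha\}$ attacks $\beta$, and $\{c,\beta\}$ attacks $\delta$. The set $E_0=\{c,\alpha,\delta\}$ is classically satisfiable and attacks $\beta$, so it is stable.

Assume that a complete set $E$ contains $\beta$. Being conflict-free, it contains at most one other premise. It must attack $c$ or $\alpha$, and if it contains $\delta$ it must attack $c$. So one of the following inferences holds, and the indicated substitution turns it into (DS).

| Inference | Substitution |
|---|---|
| $\beta,\alpha\vdash\neg c$ | $a,b\mapsto p$; $\ c,d\mapsto q$ |
| $\beta,c\vdash\neg\alpha$ | $b,c\mapsto p$; $\ a\mapsto q$; $\ d\mapsto\neg q$ |
| $\beta,\delta\vdash\neg c$ | $a,b,d\mapsto p$; $\ c\mapsto q$ |

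Hence no complete set contains $\beta$, and $E_0$ is the only preferred set. It entails $a$ and $d$ but, by classical soundness, not $b$. Since $b$ follows credulously from $\{\beta\}$, Item 6 fails.

After adding the fact $d$, the set $\{\to d,\ c,\ \beta\}$ attacks $\alpha$ and $\delta$. It has a classical model in which $a$ is false. So it is stable and does not yield $a$. Items 4 and 5 fail.

*Case 2: (DS) holds, and $\nvdash\neg\gamma$ for some inconsistent $\{\gamma\}$.* For fresh atoms $p$ and $d$, let
$$\mathcal S=\{\gamma\wedge d,\ \ p\wedge\neg d,\ \ \neg p\}.$$
By Lemma 4, $\gamma\wedge d$ attacks every premise. The set $\{p\wedge\neg d\}$ is stable.

A complete set containing $\neg p$ would be $\{\neg p\}$, and this would require $\neg p\vdash\neg(\gamma\wedge d)$. Substituting $\gamma$ for $d$ and the negation of a theorem for $p$ would give $\vdash\neg\gamma$. So $\{p\wedge\neg d\}$ is the only preferred set. The consequence $\neg p$ of $\{\neg p\}$ is lost, and Item 6 fails.

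After adding the conclusion $\neg d$ as a fact, the set $\{\to\neg d,\ \neg p\}$ is stable and does not yield $p$. Items 4 and 5 fail. ∎

### 5.3 The Three Core Logics

By Lemmas 6 and 7 and Fact 2, adequacy in Theorem 4 follows from Pre-Relevance together with the following property of the admitted sets of facts $P$:
$$\text{if }P\cup\Gamma\text{ is inconsistent, then }P\cup\Gamma\vdash\neg\gamma\text{ for some }\gamma\in\Gamma.\tag{$*$}$$
It suffices to consider finite $P$ and $\Gamma$.

For $\mathsf{LR}$ we use a known result. Cut is admissible in the calculus of Example 3, and remains so when dual constants $t,f$ are added with the axiom $t$ and the rule from $\Delta$ to $\Delta,f$ [16, 23].

Let $\mathsf G(\Gamma)$ be the calculus of Example 3, without constants or cut, extended by the rule
$$\frac{\Delta,\neg\gamma}{\Delta}\quad\text{(use of }\gamma\in\Gamma).$$

**Lemma 8.** *For finite $\Gamma$, we have $\Gamma\vdash_{\sf LR}\phi$ iff $\mathsf G(\Gamma)$ proves $\phi$. If $\Gamma$ is inconsistent, $\mathsf G(\Gamma)$ proves the empty sequent.*

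*Proof.* Let $\Gamma=\{\gamma_1,\dots,\gamma_n\}$ and $N=\neg\gamma_1\vee(\dots\vee(\neg\gamma_n\vee f))$.

If $\Gamma\vdash_{\sf LR}\phi$, the sequent $N,\phi$ is provable in the calculus with constants. This follows by induction on the derivation. For a member of $\Gamma$, apply the $\vee$-rule to the provable sequent $\neg\gamma_i,\gamma_i$. For a theorem, apply the $f$-rule and then the $\vee$-rule. Adjunction is the $\wedge$-rule, and modus ponens uses cut and contraction. If $\Gamma$ is inconsistent, one more cut and contraction prove $N$ alone.

Take a cut-free proof of $N,\phi$ or of $N$, and erase from each sequent the formulas that contain $f$. These are subformulas of $N$. A step that introduces one of them from $\neg\gamma_i$ becomes a use of $\gamma_i$. Any other step whose principal formula is erased becomes a repetition. The remaining steps stay instances of their rules. The result is a proof in $\mathsf G(\Gamma)$.

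Conversely, take a $\mathsf G(\Gamma)$-proof of $\phi$. Let $M$ be the conjunction of $\Gamma$ and of all $p\to p$ with $p$ occurring in the proof. By induction, $\neg M,\Delta$ is provable in the calculus of Example 3 for each sequent $\Delta$ of the proof. For an axiom, apply the $\vee$-rule to the provable sequent $p\circ\neg p,\ \neg p,\ p$. A use becomes $\vee$-steps followed by a contraction. The $\circ$-rule is followed by a contraction, and the other rules carry $\neg M$ along. So $M\to\phi$ is a theorem. Since $\Gamma\vdash_{\sf LR}M$, we obtain $\Gamma\vdash_{\sf LR}\phi$. ∎

*Proof of Theorem 4.* *Ad 1.* For Pre-Relevance, let $\Gamma_1\cup\{\phi\}\mid\Gamma_2$ and take a $\mathsf G(\Gamma_1\cup\Gamma_2)$-proof of $\phi$. Each formula in it is a subformula of $\phi$ or of a negated premise, so it belongs to exactly one of the two vocabularies.

If a conclusion of a rule contains formulas from both vocabularies, so does one of its premises. No axiom does, and hence no sequent of the proof does. Going upwards from $\phi$, every sequent is therefore non-empty and lies in the first vocabulary. No member of $\Gamma_2$ is used, so $\Gamma_1\vdash_{\sf LR}\phi$.

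For $(*)$, take a $\mathsf G(P\cup\Gamma)$-proof of the empty sequent. Its last step is a use. If only members of $P$ were used, the premise of this step would show that $P$ entails the negation of one of its members. This contradicts the consistency of $P$.

So there is a use of some $\gamma\in\Gamma$ below which only members of $P$ are used. The sequents on the path from this step to the root consist of subformulas of negated members of $P$. These contain no $\wedge$, because $P$ is $\vee$-free. Thus the $\wedge$-rule does not occur on the path. Each of the other rules remains correct if a formula is added to one premise and to the conclusion.

We may therefore omit this use of $\gamma$ and carry $\neg\gamma$ down to the root. This gives a proof of $\neg\gamma$, and Lemma 8 yields $(*)$.

*Ad 2.* We use standard properties of $\mathsf R$ [2]: prefixing, permutation, contraposition, the residuation of fusion, and variable sharing. The last says that $\alpha$ and $\beta$ share an atom whenever $\alpha\to\beta$ is a theorem.

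By induction on derivations, $\Gamma\vdash_{\sf R^{mp}}\phi$ iff $\gamma_1\to(\dots\to(\gamma_k\to\phi))$ is a theorem for some $\gamma_1,\dots,\gamma_k\in\Gamma$, with $k\ge0$.

Suppose that $\Gamma=\Gamma_1\cup\Gamma_2$ with $\Gamma_1\cup\{\phi\}\mid\Gamma_2$. If some of the $\gamma_i$ were in $\Gamma_2$, we could move them to the front and fuse them. The resulting theorem would violate variable sharing. This proves Pre-Relevance.

Now let $P\cup\Gamma$ entail $\phi$ and $\neg\phi$. As $P$ is consistent, one of the two corresponding theorems has an antecedent $\gamma\in\Gamma$. Moving it to the last position shows that $P\cup\Gamma$ entails $\gamma\to\phi$ or $\gamma\to\neg\phi$. Contraposition and modus ponens give $\neg\gamma$.

*Ad 3.* The free lattice on the literals has an order-reversing involution that exchanges $p$ and $\neg p$. Hence $\sqsubseteq$, on NNFs, is the order of this free lattice. We use two results on free lattices [15, 25]. Their order is decidable in polynomial time. They also satisfy *Whitman's condition*: for finite non-empty families, $\bigwedge_i a_i\le\bigvee_j b_j$ implies that some $a_i\le\bigvee_j b_j$ or that $\bigwedge_i a_i\le b_j$ for some $j$.

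For Pre-Relevance, let $\bigwedge(\Gamma_1\cup\Gamma_2)\sqsubseteq\phi$ with $\Gamma_1\cup\{\phi\}\mid\Gamma_2$. Adjoin a new top element to the free lattice. Map the literals over the atoms of $\Gamma_2$ to it and fix all other literals. The induced homomorphism shows that $\Gamma_1\ne\emptyset$ and $\bigwedge\Gamma_1\sqsubseteq\phi$.

For $(*)$, with $P=\emptyset$, let $G=\bigwedge\Gamma$ and suppose $G\sqsubseteq\phi$ and $G\sqsubseteq\neg\phi$. Then $\phi\sqsubseteq\neg G$, so
$$\bigwedge_{\gamma\in\Gamma}\gamma\ \sqsubseteq\ \bigvee_{\gamma\in\Gamma}\neg\gamma .$$
By Whitman's condition, $\gamma\sqsubseteq\neg G$ or $G\sqsubseteq\neg\gamma$ for some $\gamma\in\Gamma$. The two alternatives are equivalent, so $\Gamma\vdash_{\sf PQL}\neg\gamma$.

Finally, for a finite base, $H(X)$ and $g(X)$ are computed with polynomially many tests of $\sqsubseteq$ on inputs of polynomial size. Iterating $g\circ g$ from $\emptyset$ reaches the grounded set in at most $|\mathcal S|$ rounds. ∎

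## 6 Conclusion

We have shown that Consistency and Non-Interference together leave little freedom in the choice of a De Morgan core logic. With attack by negation the logic is Boolean or below $\mathsf{AD}$. Among logics with a theorem, only the Boolean ones then guarantee stable extensions or cumulative preferred reasoning. For grounded semantics, and in the presence of defeasible rules, only logics below $\mathsf{AD}$ remain. Relevance logic can nevertheless serve as a basis for argumentation once distribution or adjunction is removed, under the conditions on facts stated in Theorem 4.

Two limits of these results should be noted. The bound $\mathsf{AD}$ is shown to be attained for plain bases with $\mathsf{LP}$-contrariness. We have not determined whether there is a strongest adequate logic for attack by negation, or for bases with defeasible rules. Also, priorities, consistency filters and attacks on sets of premises lie outside our setting.
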